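# CONVERGENCE AND SHARP RATES FOR LOCAL SOLUTIONS IN $H^\sigma$-REGULARIZED DENSITY BASED TOPOLOGY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Key words.** Topology optimization, Stokes flow, penalty method, local solutions, fractional Sobolev regularization

**AMS subject classifications.** 35R11, 49K20, 49Q10, 76D07

**Abstract.** The relaxation of topology optimization for Stokes flow by Haubner, Neumann and Ulbrich combines a sphere constraint with a penalized box constraint. Its convergence theorem requires global solutions and gives no rate. Both restrictions are removed here for $H^\sigma$-regularization on Lipschitz domains with $\sigma<\frac12$ (and $\sigma>\frac16$ in three dimensions). We assume an $L^2$-sphere, a penalty exponent $p\ge2$, a square integrable force, and a monotone $C^2$ Brinkman coefficient with bounded derivatives. As the penalty parameter $\gamma$ tends to infinity, arbitrary local solutions converge along a subsequence, strongly in $H^\sigma$ and strictly in $BV$, to a binary design that is stationary under domain variations. No bound on their objective values is assumed. The box constraint is violated by $O(\gamma^{-1/(p-1+2\sigma)})$ in the maximum norm. The leading coefficient is computed from the perimeter of the limit and is positive unless the limit is constant. A rate for the optimal values follows.

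## 1. Introduction.

Topology optimization for Stokes flow asks for a distribution of fluid and solid in a domain $D$ that minimizes the total potential power [4]. A design is a function $\chi:D\to\{-1,1\}$ that equals $1$ in the fluid. For computations it is replaced by a real valued density $\rho$, as in the phase field approach [11]. Haubner, Neumann and Ulbrich [13] introduced a relaxation which, for the $L^2$-sphere, reads

$$\min_{\rho\in Y}\ j(\rho)+\gamma\Upsilon_p(\rho)+\frac\eta2\|\rho\|_Y^2\quad\text{s.t.}\quad g(\rho)\le0,\quad\int_D(\rho^2-1)\,dx=0. \tag{1.1}$$

Here $\Upsilon_p(\rho)=\frac1p\int_D(|\rho|-1)_+^p$, $g(\rho)=\frac12\int_D(\rho+1)-V$, and $j(\rho)=J(\rho,S(\rho))$ with

$$J(\rho,u)=\int_D\Big(\frac12\tilde a(\rho)|u|^2+\frac\mu2|\nabla u|^2-f\cdot u\Big)dx.$$

The velocity $u=S(\rho)$ solves

$$\tilde a(\rho)u-\mu\Delta u+\nabla\pi=f,\quad\operatorname{div}u=0\ \text{ in }D,\qquad u=u_D\ \text{ on }\partial D.$$

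Equivalently, it minimizes $J(\rho,\cdot)$ among divergence free $H^1$ fields with trace $u_D$.

By [13, Theorem 5.1], global solutions of (1.1) with $\gamma\to\infty$ have a subsequence that converges weakly in $Y$ to a solution of

$$\min_{\chi\in\Phi_{ad}}\ j(\chi)+\frac\eta2\|\chi\|_Y^2,\qquad\Phi_{ad}=\{\chi\in Y:\ |\chi|=1\text{ a.e.},\ g(\chi)\le0\}. \tag{1.2}$$

As pointed out in [13, Remark 5.3], algorithms usually return local solutions, to which this theorem does not apply. Local solutions cannot be compared with a fixed binary design. It is therefore not clear that they stay bounded in $Y$, or that they become binary at all. We prove both, with rates, in the following setting.

**Assumption 1.**

- $D\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded connected Lipschitz domain, $0<V<|D|$, and $\mu,\eta>0$.
- $f\in L^2(D)^d$, and $u_D\in H^{1/2}(\partial D)^d$ has zero flux.
- $\tilde a\in C^2(\mathbb R)$ is nonincreasing, vanishes on $[1,\infty)$, and has bounded first and second derivatives.
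- $Y=H^\sigma(D)$ with $0<\sigma<\frac12$, and $\sigma>\frac16$ if $d=3$. We write $s:=2\sigma$.
- $\|v\|_Y^2=\|v\|_{L^2}^2+[v]^2$, where $[v]^2=\langle v,v\rangle$ and
$$\langle v,w\rangle=\int_D\int_D(v(x)-v(y))(w(x)-w(y))K(x-y)\,dy\,dx,\qquad K(z)=\frac{\kappa(|z|)}{|z|^{d+s}}.$$
 The weight $\kappa\in C^{1,1}([0,\infty))$ has values in $[0,1]$ and equals $1$ on some interval $[0,r_0]$, $r_0>0$.
- $p\ge2$ and $Y\hookrightarrow L^p(D)$.

This is more specific than the abstract framework of [13, Theorem 5.1]. It contains the choices of $Y$, $p$ and $\tilde a$ in [13, Lemma 6.4] with $\sigma<\frac12$, and the setting of the computations in [13, Sections 7 and 8].

Let

$$\varepsilon:=\gamma^{-1/(p-1+s)}.$$

Under Assumption 1 we show that, for large $\gamma$, all local solutions are uniformly bounded in $BV(D)$ and satisfy $|\rho|\le1+C\varepsilon$. Along subsequences they converge, strongly in $Y$ and together with their total variations, to stationary binary designs. The limit of $(\|\rho\|_\infty-1)/\varepsilon$ is an explicit function of the perimeter of the limit design (Theorem 6.1). The optimal values converge with order $\varepsilon^{1-s}$, and this order is exact unless $\chi\equiv-1$ solves (1.2) (Corollary 6.2).

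We are not aware of earlier results on local solutions of (1.1) or on rates in $\gamma$. Related work treats integer control with fractional perimeter regularization [2] and the finite element approximation of isolated local solutions of the Borrvall–Petersson model [16].

The closest analysis concerns nonlocal minimal surfaces and the fractional Allen–Cahn equation. Interior convergence results and estimates for critical points of bounded energy are given in [15, 18]. Test functions that lower the energy by an amount of order $\varepsilon^{1-2\sigma}$ appear in [8, 9]. The idea of deducing interior $BV$ bounds from stability is due to Cinti, Serra and Valdinoci [7]. It was carried over to semilinear equations by Cabré, Cinti and Serra [5] and, as reported there, by Gui and Li. Caselli, Florit-Simon and Serra [6] extended it to finite Morse index by means of almost stable balls and a covering argument. Section 3 adapts these ideas.

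Three further issues arise for (1.1). The potential contains Lagrange multipliers of unknown size, and the density has no a priori pointwise bound. The sphere constraint is global, so estimates are needed up to the Lipschitz boundary. Finally, the leading coefficient requires identifying the transition profile.

Section 2 derives optimality conditions. Sections 3 and 4 contain the interior and boundary estimates. Section 5 identifies the transition profile, and Section 6 proves the main results.

## 2. On the optimality conditions of the relaxed problem.

Assumption 1 holds throughout. A *local solution* is a feasible point that is optimal within some $Y$-neighborhood. The only feasible constant is $-1$, for which Theorem 6.1 is trivial. Hence, in Sections 2–5, $\rho$ is a nonconstant local solution for some $\gamma\ge1$.

Constants $c,C>0$ depend only on the data in Assumption 1 and on indicated parameters, never on $\gamma$ or $\rho$. We write $\|\cdot\|_a$ for the $L^a$-norm, and $TV$ and $\operatorname{Per}$ for total variation and perimeter in $D$. Standard facts on $BV$ are taken from [1]. The strip $D_r=\{x\in D:\operatorname{dist}(x,\partial D)<r\}$ satisfies $|D_r|\le Cr$. We set

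$$h=\tfrac12|S(\rho)|^2,\qquad\rho^\sharp=(|\rho|-1)_+,\qquad\mathcal E(O)=\int_O\int_D\frac{|\rho(x)-\rho(y)|^2}{|x-y|^{d+s}}\,dy\,dx.$$

By the sphere constraint,

$$N(\rho):=\int_D(1-\rho^2)_+=\int_D(\rho^2-1)_+.$$

For $w\in BV(D)\cap L^\infty(D)$ we have $\|w(\cdot+z)-w\|_{L^1(D\cap(D-z))}\le C\min\{\|w\|_1,|z|\,TV(w)\}$. Integration in $z$ gives

$$\int_D\int_D\frac{|w(x)-w(y)|^2}{|x-y|^{d+s}}\,dy\,dx\le C\|w\|_\infty\|w\|_1^{1-s}\,TV(w)^s. \tag{2.1}$$

The same inequality holds on balls.

**Lemma 2.1** (Estimates for the state). *There is $m\ge3$ with $m>1/s$ such that $\|h\|_{W^{1,1}(D)}+\|h\|_m\le C$. For $D'\Subset D$ we have $\|h\|_{H^2(D')}\le C_{D'}$. If $|\rho|\le2$, then $H:=|\nabla h|+\operatorname{dist}(\cdot,\partial D)|\nabla^2h|$ satisfies $\|H\|_1\le C$.*

*Proof.* The sphere constraint gives $\|\tilde a(\rho)\|_2\le C$. Comparing $u=S(\rho)$ with a fixed admissible field yields $\|u\|_{H^1}\le C$. The first claim follows by Sobolev embedding, with $m=3$ if $d=3$.

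For a weak Stokes solution with right-hand side $\tilde f$ and $\frac32\le a\le2$, we have the interior estimate [10, Section IV.4]

$$\|\nabla^2u\|_{L^a(B_1)}\le C\big(\|\tilde f\|_{L^a(B_2)}+\|\nabla u\|_{L^2(B_2)}\big).$$

We apply it locally with $\tilde f=f-\tilde a(\rho)u$. The choice $a=\frac32$ bounds $u$ in $L^{14}_{loc}$. Then $a=\frac74$ bounds it in $L^\infty_{loc}$, and $a=2$ bounds it in the algebra $H^2_{loc}$.

If $|\rho|\le2$, then $\|\tilde f\|_2\le C$. Summing the scaled estimate over a Whitney covering gives $\|\operatorname{dist}(\cdot,\partial D)\nabla^2u\|_2\le C$. Now use $|\nabla^2h|\le|\nabla u|^2+|u||\nabla^2u|$. ∎

Let $\beta(t)=\operatorname{sign}(t)(|t|-1)_+^{p-1}$. For $p=2$ we put $\beta'(\pm1)=1$, so that $\beta'$ is always upper semicontinuous. For multipliers $\lambda,\nu$ define

$$G(t)=\frac\gamma p(|t|-1)_+^p-\frac\lambda2(t^2-1)+\nu t,\qquad\mathcal L(w)=\frac\eta2[w]^2+\int_D\big(h\tilde a(w)+G(w)\big).$$

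The function $h$ is kept fixed in $\mathcal L$.

**Lemma 2.2** (First order conditions). *There are $\lambda\in\mathbb R$ and $\nu\ge0$ with $\nu g(\rho)=0$ and*

$$\eta\langle\rho,\varphi\rangle+\int_D\big(h\tilde a'(\rho)+\gamma\beta(\rho)-\lambda\rho+\nu\big)\varphi=0\qquad\text{for all }\varphi\in Y. \tag{2.2}$$

*If $w_t\to\rho$ in $Y$ as $t\to0$ and $|\int_D(w_t-\rho)|+|\int_D(w_t^2-\rho^2)|=O(\vartheta_t)$ with $\vartheta_t\to0$, then*

$$\mathcal L(w_t)\ge\mathcal L(\rho)-o(\vartheta_t). \tag{2.3}$$

*Proof.* We have $j(w)\le J(w,S(\rho))$, with equality for $w=\rho$. Thus $\rho$ locally minimizes the $C^1$ functional $\frac\eta2[w]^2+\int_Dh\tilde a(w)+\gamma\Upsilon_p(w)$ on the feasible set. Since $1$ and $\rho$ are linearly independent, the multiplier rule gives (2.2), that is, $\mathcal L'(\rho)=0$.

Denote mean values by a bar, and let

$$\tilde w_t=\bar\rho+\frac{\|\rho-\bar\rho\|_2}{\|w_t-\bar w_t\|_2}(w_t-\bar w_t).$$

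This function has the same mean and $L^2$-norm as $\rho$, and $\|\tilde w_t-w_t\|_Y=O(\vartheta_t)$. Hence $\mathcal L(\tilde w_t)\ge\mathcal L(\rho)$ for small $t$. Since $\mathcal L'$ is continuous and vanishes at $\rho$, we have $\mathcal L(\tilde w_t)-\mathcal L(w_t)=o(\vartheta_t)$. ∎

We abbreviate

$$\Lambda=1+|\lambda|,\qquad\tau=(\Lambda/\gamma)^{1/(p-1)}.$$

**Lemma 2.3** (Multipliers and maximum principle). *We have $\lambda\ge-C$ and $[\rho]^2+\nu\le C\Lambda$. Moreover, for $M>1$,*

$$\gamma(M-1)^{p-1}\ge|\lambda|M+\nu\quad\Longrightarrow\quad|\rho|\le M. \tag{2.4}$$

*In particular, $\rho$ is bounded if $p>2$.*

*Proof.* Let $a=2V/|D|-1$ if $\nu>0$, and $a=0$ otherwise. In the first case $a=\bar\rho$. Testing (2.2) with $\rho-a$ gives

$$\eta[\rho]^2+\gamma\int_D\beta(\rho)(\rho-a)+\int_Dh\tilde a'(\rho)(\rho-a)=\lambda|D|(1-a^2). \tag{2.5}$$

As $|a|<1$, the second term is nonnegative. The third is bounded in absolute value by $C$. This proves the claims on $\lambda$ and $[\rho]$.

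If $\nu>0$, test with $(1+\rho)_+$. The terms containing $\eta$ and $\gamma$ are nonnegative, and $\int_D(1+\rho)_+\ge2V$. Hence $\nu\le C\Lambda$.

The function $(t-1)^{p-1}/t$ is strictly increasing for $t>1$. The hypothesis of (2.4) therefore gives $\gamma(t-1)^{p-1}>|\lambda|t+\nu$ for all $t>M$. Test (2.2) with $\varphi=\operatorname{sign}(\rho)(|\rho|-M)_+$. Then $\langle\rho,\varphi\rangle\ge0$ and $\tilde a'(\rho)\varphi\ge0$, and the remaining integrand is positive where $\varphi\ne0$. Thus $\varphi=0$. ∎

Next consider the quadratic form

$$Q(\varphi)=\eta[\varphi]^2+\int_D\big(h\tilde a''(\rho)+\gamma\beta'(\rho)-\lambda\big)\varphi^2.$$

Its coefficient is integrable and locally bounded.

**Lemma 2.4** (Second order condition). *The form $Q$ is not negative definite on any three-dimensional subspace of $Y$ that consists of bounded functions, or of functions with compact support in $D$.*

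*Proof.* Every three-dimensional space contains some $\varphi\ne0$ with $\int_D\varphi=\int_D\rho\varphi=0$. If $\varphi$ is bounded, apply (2.3) with $w_t=\rho+t\varphi$ and $\vartheta_t=t^2$. Taylor's formula and Fatou's lemma give $Q(\varphi)\ge0$. The compactly supported case follows by truncating the elements of a basis. ∎

For $Z\in C_c^\infty(D)^d$ let

$$K_Z(x,y)=\nabla K(x-y)\cdot(Z(x)-Z(y))+K(x-y)(\operatorname{div}Z(x)+\operatorname{div}Z(y)).$$

**Lemma 2.5** (Domain variations). *We have $\rho\in H^{1+\sigma}_{loc}(D)$. For all $Z\in C_c^\infty(D)^d$,*

$$\frac\eta2\int_D\int_D|\rho(x)-\rho(y)|^2K_Z+\int_D\tilde a(\rho)\operatorname{div}(hZ)+\int_DG(\rho)\operatorname{div}Z=0. \tag{2.6}$$

*For unit vectors $e$ and $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$,*

$$Q(\zeta\partial_e\rho)\le C\|\nabla\zeta\|_\infty^2\,\mathcal E(\operatorname{supp}\zeta)+C\int_{\operatorname{supp}\zeta}(1+|\rho|)\big(|\nabla^2h|+\|\nabla\zeta\|_\infty|\nabla h|\big). \tag{2.7}$$

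*Proof.* Let $C_{d,\sigma}$ be the constant for which $(-\Delta)^\sigma v=C_{d,\sigma}\int_{\mathbb R^d}(v(\cdot)-v(y))|\cdot-y|^{-d-s}dy$ has symbol $|\xi|^s$. Extend $\rho$ by zero. Then (2.2) becomes

$$\frac{2\eta}{C_{d,\sigma}}(-\Delta)^\sigma\rho=\lambda\rho-\gamma\beta(\rho)-\nu-h\tilde a'(\rho)+a_1\rho+a_2\quad\text{in }D. \tag{2.8}$$

The functions $a_1,a_2$ come from the kernel $(1-1_D(y)\kappa(|x-y|))|x-y|^{-d-s}$, which vanishes near the diagonal in $D\times D$. They are locally Lipschitz, with local bounds that depend only on the data.

By Lemma 2.3, $\beta$ is Lipschitz on the convex hull of the range of $\rho$. If $\rho\in H^a_{loc}$ with $0\le a\le1$, the right-hand side of (2.8) therefore lies in $H^a_{loc}$. Up to an operator from $L^2$ to $C^\infty$, $(-\Delta)^\sigma$ is an elliptic pseudodifferential operator of order $s$. Hence $\rho\in H^{a+s}_{loc}$. Iteration gives $\rho\in H^{1+s}_{loc}$.

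Let $\Phi_t=\mathrm{id}+tZ$, $J_t=\det\nabla\Phi_t$ and $\rho_t=\rho\circ\Phi_t^{-1}$. Changing variables,

$$\mathcal L(\rho_t)=\frac\eta2\int_D\int_D|\rho(x)-\rho(y)|^2K_t+\int_D\big((h\circ\Phi_t)\tilde a(\rho)+G(\rho)\big)J_t, \tag{2.9}$$

where $K_t=K(\Phi_t(x)-\Phi_t(y))J_t(x)J_t(y)$. By the regularity just shown, $(\rho_t-\rho)/t\to-Z\cdot\nabla\rho$ in $Y$. Taylor's formula and dominated convergence give

$$\mathcal L(\rho_t)=\mathcal L(\rho)+\frac{t^2}2Q(Z\cdot\nabla\rho)+o(t^2).$$

For $p=2$ we use here that $\nabla\rho=0$ a.e. on $\{|\rho|=1\}$. Differentiating (2.9) at $t=0$ proves (2.6).

For $Z=\zeta e$, the Jacobian $J_t=1+t\partial_e\zeta$ is affine in $t$. Hence $G$ does not contribute to the second difference of (2.9). Moreover,

$$|K_t+K_{-t}-2K_0|\le Ct^2\|\nabla\zeta\|_\infty^2|x-y|^{-d-s},$$

and the left-hand side vanishes unless $x$ or $y$ lies in $\operatorname{supp}\zeta$. The term containing $h$ has second derivative $\int_D\tilde a(\rho)\partial_e(\zeta^2\partial_eh)$ at $t=0$. This proves (2.7). ∎

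**Lemma 2.6** (Intermediate values). *Let $\lambda\ge1$. If $\varphi\in BV(D)$ satisfies $0\le\varphi\le1$ and vanishes on $\{|\rho|\ge1\}$, then*

$$\|\varphi\|_1\le C\big(\lambda^{-1/s}\,TV(\varphi)+\lambda^{-m}\big).$$

*Proof.* Let $A=\{\varphi>t\}$, $t\in(0,1)$, have positive measure and finite perimeter. Cut $A$ by two parallel hyperplanes into parts $A_1,A_2,A_3$ of equal measure. Intersection with a half-space does not increase the perimeter in $\mathbb R^d$. Together with the trace inequality, this gives $\operatorname{Per}(A_i)\le C(\operatorname{Per}(A)+|A|)$.

By Lemma 2.4 there is $\psi=\sum_ic_i1_{A_i}$ with $\max_i|c_i|=1$ and $Q(\psi)\ge0$. Since $\beta'(\rho)=0$ on $A$, (2.1) and Lemma 2.1 yield

$$\frac\lambda3|A|\le\eta[\psi]^2+C\int_Ah\le C|A|^{1-s}\operatorname{Per}(A)^s+C|A|^{1-1/m}.$$

Thus $|A|\le C(\lambda^{-1/s}\operatorname{Per}(A)+\lambda^{-m})$. Integrate over $t$ and use the coarea formula. ∎

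## 3. Interior estimates for local solutions.

Following the notion of almost stability in [6], we call a ball $B_r(x)$ with $x\in D\setminus D_{3r}$ *good* if

$$Q(\psi)\ge-4\eta r^{-d-s}\|\psi\|_1^2\quad\text{for all }\psi\in Y\text{ that vanish outside }B_{2r}(x).$$

Otherwise we call it *bad*. Let $\Sigma_r\subset D\setminus D_{3r}$ be the set of centers of bad balls of radius $r$.

**Lemma 3.1** (Location of bad balls). *The set $\Sigma_r$ is contained in the union of two balls of radius $5r$.*

*Proof.* Otherwise there are three bad balls whose centers have mutual distance at least $5r$. Choose corresponding $\psi_i$ with $\|\psi_i\|_1=1$ and $Q(\psi_i)<-4\eta r^{-d-s}$. Their supports are at least $r$ apart, so the mixed terms satisfy $\eta|\langle\psi_i,\psi_l\rangle|\le2\eta r^{-d-s}$ for $i\ne l$. By diagonal dominance, $Q$ is negative definite on their span. This contradicts Lemma 2.4. ∎

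Let $\varrho_\ell$ be a standard even mollifier supported in $B_\ell(0)$.

**Lemma 3.2** (Derivatives in good balls). *Let $B_r(x)$ be good, let $\zeta\in C_c^\infty(B_{2r}(x))$ with $0\le\zeta\le1$, and put $\varphi=\zeta\partial_e\rho$. For $\ell\le\min\{r,r_0/2\}$ and $a\in\mathbb R$,*

$$8\eta\int_D\int_D\varphi_+(y)\varphi_-(z)K(y-z)\,dz\,dy\le Q(\varphi)+4\eta r^{-d-s}\|\varphi\|_1^2, \tag{3.1}$$

$$\|\varphi\|_1\le\|\varrho_\ell*\varphi\|_1+Cr^{d/2}\ell^\sigma Q(\varphi)_+^{1/2}+C(\ell/r)^\sigma\|\varphi\|_1, \tag{3.2}$$

$$\|\varphi\|_1\le C(r^{-1}+\|\nabla\zeta\|_\infty)\|\rho-a\|_{L^1(B_{2r}(x))}+Cr^{(d+s)/2}Q(\varphi)_+^{1/2}. \tag{3.3}$$

*Proof.* The left-hand side of (3.1) equals $Q(\varphi)-Q(|\varphi|)$. So (3.1) follows from the definition of a good ball with $\psi=|\varphi|$.

Next,

$$\|\varphi\|_1=\|\varrho_\ell*\varphi\|_1+2\int\min\{\varrho_\ell*\varphi_+,\varrho_\ell*\varphi_-\}.$$

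By the Cauchy–Schwarz inequality, the last integral is at most $Cr^{d/2}\big(\int(\varrho_\ell*\varphi_+)(\varrho_\ell*\varphi_-)\big)^{1/2}$. Since $\varrho_\ell*\varrho_\ell\le C\ell^sK$, (3.1) gives (3.2).

For (3.3), take $\ell=cr$ with $c$ small and absorb the last term of (3.2). Then insert $\varphi=\partial_e(\zeta(\rho-a))-(\rho-a)\partial_e\zeta$ in the convolution. ∎

The following cutoff is used repeatedly. For small $r$, fix a maximal $r/4$-separated set $\{x_i\}$ in $D\setminus D_{3r}$. Fix nonnegative $\zeta_i\in C_c^\infty(B_{r/2}(x_i))$ with $\sum_i\zeta_i\le1$ and equality on $D\setminus D_{3r}$. These choices do not depend on $\rho$. By Lemma 3.1, at most $C$ of the balls $B_r(x_i)$ are bad. Hence

$$\zeta^r:=\sum_{B_r(x_i)\text{ good}}\zeta_i\qquad\text{satisfies}\qquad\int_D(1-\zeta^r)\le Cr,\quad\|\nabla\zeta^r\|_\infty\le C_r.$$

**Lemma 3.3** (Pointwise bound). *There is $\gamma_0\ge1$ such that every local solution with $\gamma\ge\gamma_0$ satisfies*

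$$\rho^\sharp\le C\tau\le1. \tag{3.4}$$

*In particular, $|\rho|\le2$ and $\gamma|\beta(\rho)|\le C\Lambda$.*

*Proof.* By (2.4) and $\nu\le C\Lambda$, it suffices to show that $\Lambda/\gamma\to0$ along every sequence of local solutions with $\gamma\to\infty$. Suppose instead that $\lambda\ge c\gamma$ along such a sequence.

*Step 1: The densities become binary.* Fix a small $r$. From (3.3), (2.7) and Lemmas 2.1 and 2.3 we get $\int_D\zeta^r|\nabla\rho|\le C_r\lambda^{1/2}$. For every bounded Lipschitz function $b$, it follows that

$$TV(\zeta^rb(\rho))\le C_{r,b}\lambda^{1/2}. \tag{3.5}$$

Lemma 2.6 then gives $\int_D\zeta^r(1-\rho^2)_+\to0$. Since $r$ is arbitrary, $N(\rho)\to0$. By the sphere constraint, $|\rho|\to1$ in $L^2(D)$.

*Step 2: The penalty cannot balance the multiplier.* Let $b(t)=(1-2|t+1|)_+$ and $\psi=\zeta^rb(\rho)$. Step 1 and $g(\rho)\le0$ imply $\liminf\int_Db(\rho)\ge|D|-V$. For a fixed small $r$, eventually $\int_D\psi\ge(|D|-V)/2$.

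Where $\psi\neq0$ we have $-\lambda\rho+\nu\ge\lambda/2$. Test (2.2) with $\psi$, and use Step 1, (2.1) and (3.5):

$$\frac{|D|-V}4\lambda\le\gamma\int_D|\beta(\rho)|b(\rho)+C+\eta[\rho][\psi]=o(\gamma)+O(\lambda^{1/2+s/4}).$$

This contradicts $\lambda\ge c\gamma$. ∎

From now on $\gamma\ge\gamma_0$. Put $\theta=(1-s)/4$ and

$$\omega(x,r)=\min_{a\in\mathbb R}\ r^s\int_D\frac{|\rho(y)-a|^2}{(r+|x-y|)^{d+s}}\,dy.$$

Then $\omega\le C$, and the minimizing $a$ lies in $[-2,2]$.

**Lemma 3.4** (Interior variation). *For every good ball $B_r(x)$,*

$$\int_{B_r(x)}|\nabla\rho|\le Cr^{d-1}\omega(x,r)^\theta+Cr^{(d-1+s)/2}\Big(\int_{B_{2r}(x)}H\Big)^{1/2}. \tag{3.6}$$

*For every measurable $O\subset D\setminus D_{3r}$ of diameter at most $10r$,*

$$\int_O|\nabla\rho|\le Cr^\sigma. \tag{3.7}$$

*Proof.* Write $\omega=\omega(x,r)$, $W(t)=r^{1-d}\int_{B_{tr}(x)}|\nabla\rho|$ and $H_0=r^{1+s-d}\int_{B_{2r}(x)}H$. By Lemma 2.5, $W$ is bounded on $[1,2]$.

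For $1\le t<t'\le2$, choose $\zeta$ equal to $1$ on $B_{tr}(x)$ and supported in $B_{(t+t')r/2}(x)$, with $|\nabla\zeta|\le C/((t'-t)r)$. Split the inner integral in $\mathcal E(\operatorname{supp}\zeta)$ at $\partial B_{t'r}(x)$, and apply (2.1) to $\rho-a$ on $B_{t'r}(x)$, where $a$ attains $\omega$. This gives

$$r^{s-d}\mathcal E(\operatorname{supp}\zeta)\le C\omega^{(1-s)/2}W(t')^s+C(t'-t)^{-d-s}\omega.$$

Now (3.3), (2.7) and Young's inequality yield

$$W(t)\le\frac C{(t'-t)^3}\big(\omega^\theta W(t')^{s/2}+\omega^{1/2}+H_0^{1/2}\big)\le\frac12W(t')+\frac C{(t'-t)^6}\big(\omega^\theta+H_0^{1/2}\big).$$

The standard iteration lemma [12, Lemma 6.1] removes the term $\frac12W(t')$ and gives $W(1)\le C(\omega^\theta+H_0^{1/2})$. This is (3.6).

In particular, a good ball of radius $r$ carries variation at most $Cr^\sigma$. By Lemma 3.1, $\bigcap_{n\ge0}\Sigma_{2^{-n}r}$ has at most two points. Every other point of $O$ lies in $O\setminus\Sigma_r$ or in some $\Sigma_{2^{-n}r}\setminus\Sigma_{2^{-n-1}r}$. Each of these sets is covered by at most $C$ good balls, of radius $r$ and $2^{-n-1}r$ respectively. Summing over $n$ gives (3.7). ∎

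## 4. Estimates up to the boundary.

Consider the layer $L_r=D_{6r}\setminus D_{3r}$, and let $\{y_i\}$ be a maximal $r$-separated subset of $L_r\setminus\Sigma_r$. It has at most $Cr^{1-d}$ points. Lemmas 2.1, 3.1 and 3.4 and Hölder's inequality give

$$\int_{L_r}|\nabla\rho|\le C\Big(r^{d-1}\sum_i\omega(y_i,r)\Big)^\theta+Cr^\sigma. \tag{4.1}$$

Using only $\omega\le C$ and summing over dyadic layers, we obtain

$$\int_{D\setminus D_r}|\nabla\rho|\le C(1+|\log r|). \tag{4.2}$$

This suffices to bound the energy. The logarithm is then removed by a variation that crosses the boundary.

**Lemma 4.1** (Energy bounds). *We have*

$$\mathcal E(D)+\nu+\|G(\rho)\|_1\le C,\qquad G(\rho)\ge-C.$$

*There is also $\lambda_0\ge1$, depending only on the data, such that*

$$\tau\le CN(\rho)\quad\text{if }\lambda\ge\lambda_0. \tag{4.3}$$

*Proof.* Treating $x\in D_{2|z|}$ separately, we obtain from (4.2) and $|\rho|\le2$ that

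$$\int_{D\cap(D-z)}|\rho(x+z)-\rho(x)|^2dx\le C|z|\big(1+\big|\log|z|\big|\big).$$

Since $s<1$, this gives $\mathcal E(D)\le C$.

Identity (2.5) now shows $c\lambda\le C+3\gamma\int_D(\rho^\sharp)^{p-1}$ for $\lambda\geq0$. For $\lambda\ge\lambda_0$ it follows that $\int_D(\rho^\sharp)^{p-1}\ge c\tau^{p-1}$. By (3.4) and $p\ge2$, we get $\int_D\rho^\sharp\ge c\tau$. As $N(\rho)\ge2\int_D\rho^\sharp$, this proves (4.3).

Still for $\lambda\ge\lambda_0$, let $\xi=\min\{1,(\lambda\operatorname{dist}(\cdot,\partial D)-1)_+\}$. Lemma 2.6 for $\xi(1-\rho^2)_+$ and (4.2) give

$$N(\rho)\le C\lambda^{-1}+C\lambda^{-1/s}(1+\log\lambda)\le C\lambda^{-1}.$$

Thus $\Lambda\tau\le C$. This bound is trivial for $\lambda<\lambda_0$. By (3.4), the sphere constraint and $\lambda\ge-C$,

$$\|G(\rho)-\nu\rho\|_1\le C\Lambda\tau\le C,\qquad G(\rho)-\nu\rho\ge-C. \tag{4.4}$$

It remains to bound $\nu$. From (2.6) and (4.4) we have $\nu|\int_D\rho\operatorname{div}Z|\le C\|Z\|_{C^1}$. If $\nu>0$, then $\rho$ belongs to the set

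$$\{w:\ \|w\|_Y\le C,\ \|w\|_2^2=|D|,\ g(w)=0\}.$$

This set is compact in $L^2(D)$ and contains no constant. The lower semicontinuous function $w\mapsto\sup\{\int_Dw\operatorname{div}Z: Z\in C_c^\infty(D)^d,\ \|Z\|_{C^1}\le1\}$ therefore has a positive minimum on it. Hence $\nu\le C$. ∎

The first step of the next proof is an argument of Rellich–Pohozaev type. Local optimality permits only infinitesimal displacements, so it controls only infinitesimally thin strips. The second step uses the nonlocality of the seminorm to pass to all scales.

**Lemma 4.2** (Global variation). *For all $r>0$ we have $\int_{D_r}|\nabla\rho|\le Cr^{s\theta}$. In particular, $TV(\rho)\le C$, and for small $r$,*

$$\int_D(1-\zeta^r)|\nabla\rho|\le Cr^{s\theta}. \tag{4.5}$$

*Proof.* *Step 1: We have $\limsup_{t\downarrow0}t^{-1}\mathcal E(D_t)\le C$.* Glue the inward axis directions of the Lipschitz charts by a partition of unity. This gives $Z_0\in C_c^\infty(\mathbb R^d)^d$ such that $\Phi_t=\mathrm{id}+tZ_0$ satisfies

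$$\Phi_t(D)\subset D\setminus D_{ct},\qquad|D\setminus\Phi_t(D)|\le Ct$$

for small $t>0$. The functions $w_t=\rho\circ\Phi_t$ are defined on $D$. They converge to $\rho$ in $Y$, because the composition operators are uniformly bounded and smooth functions are dense. Since $|\rho|\le2$, the integrals of $w_t$ and $w_t^2$ differ from those of $\rho$ and $\rho^2$ by $O(t)$.

A change of variables and Lemma 4.1 give

$$[w_t]^2\le\int_{\Phi_t(D)}\int_{\Phi_t(D)}|\rho(x)-\rho(y)|^2K(x-y)+Ct\le[\rho]^2-\mathcal E(D_{ct})+Ct.$$

In the last step we used that $|z|^{-d-s}-K(z)$ is bounded. Likewise, the two bounds on $G(\rho)$ give

$$\int_DG(w_t)\le\int_{\Phi_t(D)}G(\rho)+Ct\le\int_DG(\rho)+Ct.$$

Finally, $\|h-h\circ\Phi_t\|_1\le Ct\|\nabla h\|_1$ and $h\tilde a(\rho)\ge0$ imply $\int_Dh\tilde a(w_t)\le\int_Dh\tilde a(\rho)+Ct$. Step 1 now follows from (2.3) with $\vartheta_t=t$.

*Step 2: Passage to the scale $r$.* Let $y_i$ be as in (4.1). The ball $B_{7r}(y_i)$ contains a ball of radius $r$ centered on $\partial D$. Hence $|D_t\cap B_{7r}(y_i)|\ge ctr^{d-1}$ for small $t$. For $x$ in this set, the choice $a=\rho(x)$ gives

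$$\omega(y_i,r)\le Cr^s\int_D\frac{|\rho(y)-\rho(x)|^2}{|x-y|^{d+s}}\,dy.$$

Average over these $x$ and sum over $i$. The balls $B_{7r}(y_i)$ have bounded overlap, so

$$r^{d-1}\sum_i\omega(y_i,r)\le Cr^s\limsup_{t\downarrow0}t^{-1}\mathcal E(D_t)\le Cr^s.$$

By (4.1), $\int_{L_r}|\nabla\rho|\le Cr^{s\theta}$. Summing over dyadic layers proves the first claim. For (4.5), apply in addition (3.7), with radius $r/2$, to the at most $C$ balls $B_{r/2}(x_i)$ omitted from $\zeta^r$. ∎

**Lemma 4.3** (Strict convergence). *Let $\rho_k$ be local solutions for $\gamma_k\ge\gamma_0$, and let $\rho_k\to\chi$ in $L^1(D)$. Then $\chi\in BV(D)$, $\rho_k\to\chi$ in $Y$, and $TV(\rho_k)\to TV(\chi)$.*

*Proof.* The first two claims follow from Lemma 4.2 and from (2.1) applied to $\rho_k-\chi$.

Fix a unit vector $e$ and a small $r$. Apply (3.2) to each $\zeta_i$ that belongs to a good ball, and use (2.7), Lemma 4.1 and Lemma 4.2. For small $\ell$ we obtain

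$$\|\partial_e\rho_k\|_1\le\sum_i\|\varrho_\ell*(\zeta_i\partial_e\rho_k)\|_1+C_r\ell^\sigma+Cr^{s\theta},$$

where the sum is extended over all $i$. As $k\to\infty$, the sum converges to $\sum_i\|\varrho_\ell*(\zeta_i\partial_e\chi)\|_1\le|\partial_e\chi|(D)$. Let $\ell\to0$ and then $r\to0$ to get $\limsup_k\|\partial_e\rho_k\|_1\le|\partial_e\chi|(D)$. Integration over $e\in\mathbb S^{d-1}$ gives $\limsup_kTV(\rho_k)\le TV(\chi)$. The reverse inequality is lower semicontinuity. ∎

## 5. On the transition profile.

Let $\mu_\sigma$ be the first eigenvalue of $(-\Delta)^\sigma$ on $(-1,1)$ with zero exterior values. It is simple, and its eigenfunction can be chosen continuous and positive in $(-1,1)$; see [14]. Normalize the eigenfunction to have integral $2$, and let $\Theta$ be its primitive with $\Theta(-\infty)=-1$. Thus $\Theta(y)=\pm1$ for $\pm y\ge1$. This is the fractional counterpart of the sine profile of the double obstacle model [3].

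Define

$$I_\sigma=\frac12\int_{-1}^1(1-\Theta^2)\,dy,\qquad\Pi=\Theta'\circ\Theta^{-1}\ \text{ on }(-1,1).$$

In this section, $\rho_k$ are local solutions with $\gamma_k\to\infty$ and $\lambda_k\to\infty$. By (3.4) and (4.4), $\|\rho_k\|_\infty\to1$. We use the length

$$\delta_k=\Big(\frac{2\eta\mu_\sigma}{C_{d,\sigma}\lambda_k}\Big)^{1/s} \tag{5.1}$$

and the following measure of non-monotonicity:

$$\mathcal D_R(v)=\int_{\mathbb S^{d-1}}\int_{B_R}\int_{B_R}\frac{(\partial_ev(x))_+(\partial_ev(y))_-}{|x-y|^{d+s}}\,dy\,dx\,de.$$

**Lemma 5.1** (Blow-up limits). *Let $y_k\in D'\Subset D$ and $v_k=\rho_k(y_k+\delta_k\,\cdot)$, and fix $s'\in(\sigma,s)$. For each $R$ and large $k$, the $v_k$ are bounded in $C^{s'}(B_R)$ and in $H^{1+\sigma}(B_R)$, uniformly in the choice of $y_k$.*

*Suppose also that $\sup_k|v_k(0)|<1$ and that $\mathcal D_R(v_k)\to0$ for every $R$. Then a subsequence converges, locally uniformly and in $H^1_{loc}$, to $y\mapsto\Theta(n\cdot y+a)$ for some unit vector $n$ and some $a\in\mathbb R$.*

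*Proof.* *Step 1: Compactness.* By (2.8), on each fixed ball,

$$(-\Delta)^\sigma v_k=\mu_\sigma\Big(v_k-\frac{\gamma_k}{\lambda_k}\beta(v_k)\Big)+O(\lambda_k^{-1}). \tag{5.2}$$

The right-hand side is bounded by Lemma 3.3. We use the interior estimate [17, Proposition 2.3]

$$\|v\|_{C^{s'}(B_{1/2})}\le C\big(\|v\|_{L^\infty(\mathbb R^d)}+\|(-\Delta)^\sigma v\|_{L^\infty(B_1)}\big), \tag{5.3}$$

which extends to distributional solutions by mollification. It gives the Hölder bound. Since $s'>\sigma$, this bound implies $\mathcal E(B_{R\delta_k}(y_k))\le C_R\delta_k^{d-s}$.

Apply (2.7) to the cutoff $\zeta((\cdot-y_k)/\delta_k)$, where $\zeta\in C_c^\infty(B_R)$ and $0\le\zeta\le1$. By the $H^2$ bound in Lemma 2.1, the last term there is at most $C_\zeta\delta_k^{d-2}$. On the support of the cutoff, the coefficient in $Q$ is at least $-\lambda_k-C_{D'}$. Dividing by $\delta_k^{d-s-2}$, we find

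$$\|\zeta\partial_ev_k\|_{H^\sigma(\mathbb R^d)}^2\le C_\zeta\big(1+\|\zeta\partial_ev_k\|_2^2\big).$$

Since $|v_k|\le2$, the functions $\zeta\partial_ev_k$ are bounded in $H^{-1}$. Interpolation absorbs the $L^2$-term and proves the $H^{1+\sigma}$ bound.

*Step 2: The limit is one-dimensional.* A subsequence converges locally uniformly and in $H^1_{loc}$ to some $v\in H^{1+\sigma}_{loc}(\mathbb R^d)$ with $|v|\le1$ and $|v(0)|<1$. By (5.2),

$$(-\Delta)^\sigma v=\mu_\sigma v\quad\text{in }\{|v|<1\}.$$

Fatou's lemma gives $\mathcal D_R(v)=0$ for all $R$. Hence almost all nonzero values of $\nabla v$ point in one direction $n$. Thus $v(y)=v_0(n\cdot y)$ with $v_0$ nondecreasing.

*Step 3: Identification.* Suppose the interval $I=\{|v_0|<1\}$ is unbounded. Then $\{|v|<1\}$ contains arbitrarily large balls. By dilation, there is a three-dimensional subspace of $C_c^\infty(\{|v|<1\})$ on which $\|(-\Delta)^{\sigma/2}\psi\|_2^2\le\frac12\mu_\sigma\|\psi\|_2^2$. For large $k$, the rescaled functions are supported in $\{|\rho_k|<1\}$ and satisfy $Q(\psi)\le(C_{D'}-\lambda_k/2)\|\psi\|_2^2$. This contradicts Lemma 2.4.

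So $I$ is bounded. Then $v_0'\in H^\sigma(\mathbb R)$ is nonnegative, vanishes outside $I$, has integral $2$, and solves $(-\Delta)^\sigma v_0'=\mu_\sigma v_0'$ in $I$. It is not orthogonal to the first eigenfunction of $I$, so it is a multiple of it. Scaling of the eigenvalue forces $|I|=2$. Hence $v_0$ is a translate of $\Theta$. ∎

**Lemma 5.2** (Size of the transition layer). *Suppose in addition that $\rho_k\to\chi\in\Phi_{ad}$ in $L^1(D)$, and let $P=\operatorname{Per}(\{\chi=1\})$. Then $N(\rho_k)/\delta_k\to2I_\sigma P$.*

*Proof.* Write $\delta=\delta_k$. Lemmas 2.6 and 4.2 give $N(\rho_k)\le C\delta$. Note also that $\lambda_k^{-m}=o(\delta)$.

*Step 1: For nonnegative $b\in C_c((-1,1))$,*

$$\int_Db(\rho_k)\,\big||\nabla\rho_k|-\delta^{-1}\Pi(\rho_k)\big|\to0. \tag{5.4}$$

Fix a small $r\le r_0/2$, and consider one of the good balls $B_r(x_i)$ entering $\zeta^r$. Let $\{z_l\}$ be a maximal $\delta$-separated subset of $\{x\in B_{r/2}(x_i):\rho_k(x)\in\operatorname{supp}b\}$, and put $v_{k,l}=\rho_k(z_l+\delta\,\cdot)$. By the Hölder bound in Lemma 5.1, each of the disjoint balls $B_{\delta/2}(z_l)$ contributes at least $c_{r,b}\delta^d$ to $N(\rho_k)$. There are therefore $O(\delta^{1-d})$ points $z_l$.

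Use (3.1) with a cutoff equal to $1$ on $B_r(x_i)$. Its right-hand side is at most $C_r$. For $R=\delta^{-1/(2d)}$ and large $k$, the balls $B_{R\delta}(z_l)$ lie in $B_r(x_i)$ and overlap at most $C\delta^{-1/2}$ times. Hence

$$\delta^{d-s-2}\sum_l\mathcal D_R(v_{k,l})\le C_r\delta^{-1/2}.$$

It follows that $\mathcal D_R(v_{k,l})\le\delta^s$ for all but $O(\delta^{3/2-d})$ indices $l$.

The contribution of $B_\delta(z_l)$ to (5.4) equals

$$\delta^{d-1}\int_{B_1}b(v_{k,l})\,\big||\nabla v_{k,l}|-\Pi(v_{k,l})\big|.$$

By Lemma 5.1, these integrals over $B_1$ are uniformly bounded. They tend to zero along every choice of nonexceptional indices, because each limit satisfies $|\nabla v|=\Pi(v)$ on $\{|v|<1\}$. Hence they tend to zero uniformly over those indices. Summing over $l$ and $i$ proves (5.4) with the additional weight $\zeta^r$.

The part with weight $1-\zeta^r$ is at most $C_br^{s\theta}+o(1)$. This follows from (4.5) and from Lemma 2.6 applied to $(1-\zeta^r)(1-\rho_k^2)_+$, whose total variation is at most $Cr^{s\theta}+C_rN(\rho_k)$. Letting $r\to0$ proves (5.4).

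*Step 2: Coarea formula.* Put $P_k(t)=\operatorname{Per}(\{\rho_k>t\})$. Lower semicontinuity gives $\liminf_kP_k(t)\ge P$ for $|t|<1$, and Lemma 4.3 gives $\int_{\mathbb R}P_k\to2P$. Thus $P_k\to P\,1_{(-1,1)}$ in $L^1(\mathbb R)$.

For $0<a<1$, let $\psi_a(t)=(1-t^2-a)_+$. Then (5.4) with $b=\psi_a/\Pi$ yields

$$\delta^{-1}\int_D\psi_a(\rho_k)\to P\int_{-1}^1\frac{\psi_a}\Pi\,dt=P\int_{-1}^1\psi_a(\Theta(y))\,dy.$$

The remainder $\varphi_k=\min\{a,(1-\rho_k^2)_+\}$ satisfies $TV(\varphi_k)\to2aP$. By Lemma 2.6, $\limsup_k\delta^{-1}\|\varphi_k\|_1\le CaP$. Let $a\to0$. ∎

## 6. Limit considerations for local solutions.

For $P\ge0$ define

$$\tau_*(P)=\left(\frac{2\eta\mu_\sigma}{C_{d,\sigma}}\Big(\frac{I_\sigma P}{|D|}\Big)^{2\sigma}\right)^{1/(p-1+2\sigma)}.$$

**Theorem 6.1.** *Let Assumption 1 hold, and let $\varepsilon=\gamma^{-1/(p-1+2\sigma)}$.*

*(i) There are $C$ and $\gamma_0$, depending only on the data, such that every local solution $\rho$ of (1.1) with $\gamma\ge\gamma_0$ satisfies*

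$$\|\rho\|_Y+TV(\rho)\le C,\qquad\|\rho\|_\infty\le1+C\varepsilon,\qquad\|\rho^2-1\|_1\le C\varepsilon.$$

*(ii) Let $\rho_k$ be arbitrary local solutions for $\gamma_k\to\infty$. Then a subsequence converges strongly in $Y$ to some $\chi\in\Phi_{ad}\cap BV(D)$, and $TV(\rho_k)\to TV(\chi)$ along it. The limit is stationary for (1.2) under domain variations. That is, there is $\nu\ge0$ with $\nu g(\chi)=0$ such that, for all $Z\in C_c^\infty(D)^d$,*

$$\frac\eta2\int_D\int_D|\chi(x)-\chi(y)|^2K_Z+\frac12\int_D\tilde a(\chi)\operatorname{div}(|S(\chi)|^2Z)+\nu\int_D\chi\operatorname{div}Z=0.$$

*(iii) Along every such subsequence, with $P=\operatorname{Per}(\{\chi=1\})$,*

$$\frac{\|\rho_k\|_\infty-1}{\varepsilon_k}\to\tau_*(P),\qquad\frac1{\varepsilon_k}\int_D(1-\rho_k^2)_+\to2|D|\,\tau_*(P).$$

*Moreover, $(|\rho_k|-1)_+/\varepsilon_k$ converges to the constant $\tau_*(P)$ in $L^a(D)$ for every $a\in[1,\infty)$. In particular, the rates in (i) are attained whenever $\chi$ is not constant.*

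*Proof.* *Step 1: Proof of (i).* The first bound follows from Lemmas 4.1 and 4.2. If $\lambda\ge\lambda_0$, then (4.3) and Lemmas 2.6 and 4.2 give $\tau\le CN(\rho)\le C\lambda^{-1/s}$. Hence

$$(\tau/\varepsilon)^{p-1+s}=\Lambda\tau^s\le C. \tag{6.1}$$

The last inequality also holds for $\lambda<\lambda_0$, since $\Lambda$ and $\tau$ are then bounded. The remaining bounds follow from (3.4) and $\|\rho^2-1\|_1=2\int_D(\rho^2-1)_+$.

*Step 2: Proof of (ii).* By (i), a subsequence converges in $L^1(D)$ to a function $\chi$ with $|\chi|=1$ and $g(\chi)\le0$. Lemma 4.3 gives the asserted convergence.

By Lemma 4.1 we may assume $\nu_k\to\nu\ge0$, and then $\nu g(\chi)=0$. Subtracting the state equations gives $\|S(\rho_k)-S(\chi)\|_{H^1}\le C\|\rho_k-\chi\|_2$. Hence $h_k\to\frac12|S(\chi)|^2$ in $W^{1,1}(D)$. By (4.4) and (6.1),

$$\|G_k(\rho_k)-\nu_k\rho_k\|_1\le C\gamma_k\tau_k^p\le C\varepsilon_k^{1-s}\to0.$$

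We can therefore pass to the limit in (2.6).

*Step 3: Proof of (iii) for bounded $\lambda_k$.* By a subsequence argument, it suffices to treat bounded $\lambda_k$ and $\lambda_k\to\infty$. In the first case, the right-hand side of (2.8) is locally bounded, uniformly in $k$. By (5.3), $\chi$ is continuous. It is thus constant, and $P=0$. Moreover, $\|\rho_k^\sharp\|_\infty\le C\gamma_k^{-1/(p-1)}=o(\varepsilon_k)$. All limits in (iii) are zero, as claimed.

*Step 4: Proof of (iii) for $\lambda_k\to\infty$.* Since $\nu_k\le C$ and $\tau_k\to0$, (2.4) gives $\rho_k^\sharp\le(1+o(1))\tau_k$. Testing (2.2) with $\rho_k$ gives

$$\gamma_k\int_D(\rho_k^\sharp)^{p-1}(1+\rho_k^\sharp)=\lambda_k|D|+O(1).$$

Hence $\int_D(\rho_k^\sharp/\tau_k)^{p-1}\to|D|$. Together with the upper bound, this shows that $\rho_k^\sharp/\tau_k\to1$ in every $L^a(D)$, $a<\infty$, and that $\|\rho_k^\sharp\|_\infty/\tau_k\to1$.

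The sphere constraint now gives $N(\rho_k)/\tau_k\to2|D|$. Comparison with Lemma 5.2 yields $\tau_k/\delta_k\to I_\sigma P/|D|$. By (5.1) and the identity in (6.1),

$$\Big(\frac{\tau_k}{\varepsilon_k}\Big)^{p-1+s}=\frac{\Lambda_k}{\lambda_k}\,\frac{2\eta\mu_\sigma}{C_{d,\sigma}}\Big(\frac{\tau_k}{\delta_k}\Big)^s\to\tau_*(P)^{p-1+s}.$$

This proves (iii). ∎

Global solutions exist by [13, Theorem 3.9]. For them, Theorem 6.1 also yields a rate for the optimal values.

**Corollary 6.2** (Optimal values). *Let Assumption 1 hold. Denote the optimal values of (1.1) and (1.2) by $\mathcal V(\gamma)$ and $\mathcal V_\infty$. For large $\gamma$,*

$$0\le\mathcal V_\infty-\mathcal V(\gamma)\le C\gamma^{-\frac{1-2\sigma}{p-1+2\sigma}}.$$

*If $\chi\equiv-1$ does not solve (1.2), a lower bound of the same order holds. If all solutions of (1.2) have the same perimeter $P$, then*

$$\lim_{\gamma\to\infty}\gamma^{\frac{1-2\sigma}{p-1+2\sigma}}\big(\mathcal V_\infty-\mathcal V(\gamma)\big)=\frac{p-1+2\sigma}{p(1-2\sigma)}\,|D|\,\tau_*(P)^p.$$

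*Proof.* Let $\rho_\gamma$ be global solutions. Clearly $\mathcal V(\gamma)\le\mathcal V_\infty$. With Theorem 6.1(ii), this shows that $\mathcal V(\gamma)\to\mathcal V_\infty$ and that all limits of $\rho_\gamma$ solve (1.2).

As an infimum of affine functions, $\mathcal V$ is concave, and $\Upsilon_p(\rho_\gamma)$ is a supergradient at $\gamma$. Therefore

$$\mathcal V_\infty-\mathcal V(\gamma)=\int_\gamma^\infty\Upsilon_p(\rho_t)\,dt.$$

By Theorem 6.1, $t^{p/(p-1+s)}\Upsilon_p(\rho_t)$ is bounded for large $t$. Each of its accumulation points as $t\to\infty$ equals $\frac1p|D|\tau_*(P)^p$, where $P$ is the perimeter of a solution of (1.2). This number vanishes only for the solution $-1$. All claims follow by integration. ∎

*Remark 6.3.* The computations in [13] use $\sigma=\frac7{16}$ and $p=2$. For these exponents and a nonconstant limit, the constraint violation in the function space problem has exact order $\gamma^{-8/15}$. The gap in the optimal value has exact order $\gamma^{-1/15}$ if $-1$ is not optimal. Both rates are slower than the order $\gamma^{-1}$ of the quadratic penalty method for regular finite dimensional problems.

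## 7. Conclusion and Outlook.

Under Assumption 1, the relaxation (1.1) produces binary designs without global optimization. All local solutions obey the same bounds for large $\gamma$, and their limits are stationary designs of finite perimeter. To leading order, the violation of the box constraint is constant in space, and it depends on the flow only through the perimeter of the limit design.

We have not shown that limits of local solutions are themselves local solutions of (1.2). The proofs also use the quadratic sphere constraint, the fractional regularization and the variational structure of the total potential power. Other objectives, $BV$-regularization, and the coupling of $\gamma$ with a mesh size remain to be studied.
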